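\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]
\def\relu{\mathrm{ReLU}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cO{\mathcal{O}}

\title{Deep Superpositions Break the Quadratic Size of Kolmogorov's Representation and of Superexpressive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that every continuous function on $[0,1]^d$ can be written exactly with $\cO(d\log d)$ additions and evaluations of continuous functions of one variable. Kolmogorov's theorem uses $(d+1)(2d+1)$ evaluations. As in his theorem, the inner functions do not depend on the represented function. With $k\le\lceil\log_2d\rceil$ inner layers, $\cO(d^{1+1/k}\log d)$ evaluations suffice. It follows that a single architecture with $\cO(d\log d)$ weights and the continuous activations ReLU, sine, arcsine and $2^x$ approximates every $f\in C([0,1]^d)$ uniformly to any accuracy. The order $d\log d$ is optimal for layered networks of bounded fan-in, whatever continuous activations they use. For arbitrary networks it is optimal up to the logarithmic factor.
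\end{abstract}

\section{Introduction}
Hilbert's thirteenth problem, in its continuous form, asks whether functions of many variables can be built from functions of fewer variables. It was answered by Arnold \cite{Ar} and Kolmogorov \cite{Ko}. Kolmogorov proved that every $f\in C([0,1]^d)$ has the form
\begin{equation}\label{eq:kst}
f(x)=\sum_{q=1}^{2d+1}g_q\Big(\sum_{i=1}^d\phi_{q,i}(x_i)\Big),
\end{equation}
where all functions are continuous and the $\phi_{q,i}$ do not depend on $f$. This formula motivated Kolmogorov--Arnold networks \cite{KAN}. It also led to \emph{superexpressive} networks, in which one finite architecture reaches every accuracy by a change of weights alone \cite{MP,Ya,SYZ22}.

However, one evaluation of \eqref{eq:kst} takes about $2d^2$ evaluations of univariate functions, and the networks in \cite{MP,Ya,SYZ22} have order $d^2$ neurons. The cause is the same in each case. A continuous function cannot report the index of a grid cell near the walls of that cell, so about $d$ shifted grids are used, and each grid reads all $d$ coordinates. Whether the quadratic size can be reduced is asked in \cite{MMY}, where the number of distinct parameters is made linear by evaluating the same subnetworks repeatedly. For the number of operations, or of neurons in the unrolled network, the best bounds known to us are linear from below and quadratic from above.

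\subsection{Main Contributions}
We show that the correct exponent is one. The whole index of a cell is packed into one real \emph{address}, as it also is in the ReLU-sine-$2^x$ networks of Jiao, Lai, Lu, Wang, Yang and Yang \cite{JLL}. Long addresses therefore cost no additional neurons. We apply this operation recursively, forming each new address from a few older ones, so that the shifted grids share almost all of their work. To obtain explicit activations, we use the lookup of \cite{JLL}, in which the sine of an exponential reads a table of any length. The results are as follows.
\begin{itemize}
\item Every $f\in C([0,1]^d)$ is an exact superposition of size $\cO(d\log d)$, with nondecreasing inner functions independent of $f$. With $k\le\lceil\log_2d\rceil$ inner layers the size is $\cO(d^{1+1/k}\log d)$. See Theorem \ref{thm:exact} and Corollary \ref{cor:size}.
\item There is a superexpressive network with activations ReLU, sine, arcsine and $2^x$ that has depth $\cO(\log d)$, width $\cO(d)$ and $\cO(d\log d)$ weights. See Theorem \ref{thm:net}.
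\item With one inner layer, as in \eqref{eq:kst}, at least $d(d-1)$ inner functions are needed. For layered superpositions of fan-in $\Delta$, where $68\le\Delta\le d$, the least number of inner nodes is
\[
\Theta\left(\frac{d\log d}{\log\Delta}\right).
\]
The lower bounds already hold for the approximation of one polynomial. See Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}.
\end{itemize}

\subsection{Related Works}
Lorentz \cite{Lo} and Sprecher \cite{Sp} reduced the number of \emph{different} functions in \eqref{eq:kst}, while the number of evaluations remains quadratic. Ostrand \cite{Os} extended the theorem to products of finite-dimensional compact metric spaces. Sternfeld \cite{St} proved that for $d\ge2$ and fixed inner sums, $2d+1$ outer terms are necessary. Hedberg \cite{He} and Kahane \cite{Ka} gave proofs by Baire category, and we use their method to pass from approximation to exact representation.

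Maiorov and Pinkus \cite{MP} obtained superexpressive networks with a specially constructed activation. Explicit activations were found by Yarotsky \cite{Ya} and by Shen, Yang and Zhang \cite{SYZ22}. Recent work treats Sobolev norms \cite{LYZ} and the magnitude of the weights \cite{FLW,LSYZ}. The table lookup in \cite{JLL} develops the shattering property of the sine \cite[Lemma 7.2]{AB}. A related lookup with floor and step functions appears in \cite{SYZ21}.

Our handling of cell walls borrows from fault-tolerant computation, where errors are suppressed by taking majorities along a sparse random graph \cite{vN,Pin,Pip}. Here a fault occurs when a value lies near a wall, and a dimension count limits the number of simultaneous faults. The lower bound is a continuous analogue of the subfunction arguments of Nechiporuk \cite{Ne} and Harper \cite{Ha}, with the Borsuk--Ulam theorem in place of counting.

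Section 2 fixes the terminology. Section 3 contains the constructions and the lower bounds, and Section 4 states what remains open.

\section{Notations}
Throughout, $d\ge2$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector or the supremum norm of a function, and
\[
\omega_f(r)=\sup_{\|x-x'\|\le r}|f(x)-f(x')|.
\]

A \emph{superposition} is a finite directed acyclic graph with a continuous function $\phi_e:\R\to\R$ on each edge $e$. Its input nodes have the values $x_1,\dots,x_d$. Every other node $v$ has at least one incoming edge and has the value
\[
h_v=\sum_{e:\,u\to v}\phi_e(h_u).
\]
One node without outgoing edges is the output. The nodes other than the inputs and the output are \emph{inner nodes}. The functions on the edges into the output are the \emph{outer functions}, and the rest are the \emph{inner functions}.

The \emph{size} is the number of edges, so a function that is evaluated twice is counted twice. The size also bounds the number of additions. The \emph{fan-in} is the largest number of edges entering an inner node. A superposition is \emph{layered}, with $k$ inner layers, if the inputs form layer $0$, the output forms layer $k+1$, and each edge goes from one layer to the next. Thus \eqref{eq:kst} has one inner layer and size $(d+1)(2d+1)$.

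A feedforward network with continuous activations and an affine output is a superposition, whose inner nodes are the pre-activations of the hidden neurons. Its architecture is \emph{superexpressive} if the functions obtained by varying the weights and biases are dense in $C([0,1]^d)$.

The following notion is the invariant of our construction.

\begin{Definition}\label{def:address}
Let $B\subset\{1,\dots,d\}$ have $b\ge1$ elements, and let $\epsilon>0$. Continuous functions $h_1,\dots,h_{16b}$ on $[0,1]^B$ form an \emph{$\epsilon$-address system} if there are compact sets $G_1,\dots,G_{16b}\subset[0,1]^B$ such that
\begin{enumerate}
\item[(A1)] each $x\in[0,1]^B$ lies outside at most $2b$ of the sets $G_q$;
\item[(A2)] if $x,x'\in G_q$ and $h_q(x)=h_q(x')$, then $\|x-x'\|<\epsilon$.
\end{enumerate}
\end{Definition}

The pairs $(x,x')\in G_q\times G_q$ with $\|x-x'\|\ge\epsilon$ form a compact set. Hence every $\epsilon$-address system has a \emph{margin} $\eta>0$ such that, for all $q$,
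\begin{equation}\label{eq:margin}
x,x'\in G_q,\quad |h_q(x)-h_q(x')|\le\eta\quad\Longrightarrow\quad\|x-x'\|<\epsilon.
\end{equation}
In particular, it remains an $\epsilon$-address system under continuous perturbations of norm at most $\eta/2$.

\section{Construction of network}
We first construct the exact superposition, then convert it into a network with explicit activations, and finally prove the lower bounds. The conversion rests on the next lemma, a version of the bit extraction in \cite[Lemma 3.1]{JLL} that reads $M$ bits at a time.

\begin{Lemma}\label{lem:table}
For any $a_0,\dots,a_N\in[-1,1]$ and any integer $M\ge1$, there is $\beta\in\R$ such that
\[
\big|\sin(2\pi\beta\,2^{Mj})-a_j\big|\le2\pi\,2^{-M},\qquad j=0,\dots,N.
\]
\end{Lemma}
\begin{proof}
Choose $\vartheta_j\in[0,1)$ with $\sin(2\pi\vartheta_j)=a_j$. Put $c_j=\lfloor2^M\vartheta_j\rfloor$ and $\beta=\sum_{j=0}^Nc_j2^{-M(j+1)}$. Both $\vartheta_j$ and the fractional part of $2^{Mj}\beta$ lie in $[c_j2^{-M},(c_j+1)2^{-M})$. The claim follows because the sine is $2\pi$-periodic and $1$-Lipschitz.
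\end{proof}

\begin{Theorem}\label{thm:exact}
Let $t\ge2$ and $k\ge1$ be integers with $t^k\ge d$, and put $D=32+2\lceil\log_2t\rceil$. There is a layered graph with $k$ inner layers of $16d$ nodes each and fan-in at most $tD$, together with continuous nondecreasing inner functions, that has the following property. If $h_1,\dots,h_{16d}$ are the values of the nodes in layer $k$, then every $f\in C([0,1]^d)$ can be written as
\[
f(x)=\sum_{q=1}^{16d}g_q(h_q(x)),\qquad x\in[0,1]^d,
\]
with continuous $g_q:\R\to\R$. The size of this superposition is at most $16d(ktD+1)$.
\end{Theorem}

The plan of the proof is to merge blocks of coordinates, $t$ blocks at a time, keeping an address system for each block. A new node reads $D$ addresses from each smaller block, quantizes them, and packs the results into one number. It can fail because one of the values it reads is near a wall of its quantizer. For a block of $b$ coordinates, general position limits this to $b$ nodes at a time. It can also fail because half of the addresses it reads from some smaller block have already failed. A suitable wiring limits this to another $b$ nodes. The proportion of failed nodes therefore stays at most $1/8$ in every layer.

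\begin{proof}
\emph{Step 1: the graph.}
The only block at level $k$ is $\{1,\dots,d\}$. Split each block of size $b$ at level $\ell\ge1$ into $\min(t,b)$ nonempty parts whose sizes differ by at most one. These parts are its \emph{children}, at level $\ell-1$. Blocks at level $\ell$ have size at most $t^\ell$, so those at level $0$ are singletons. The size $b'$ of a child satisfies
\[
b\ge b'\ge\max(1,\lfloor b/t\rfloor)\ge b/(2t).
\]

Give each block of size $b$ at level $\ell\ge1$ a set of $16b$ nodes in layer $\ell$. For a singleton $\{i\}$ at level $0$, let all $16$ indices refer to the input node $x_i$.

Consider a block of size $b$ and a child of size $b'$. Lemma \ref{lem:graph} below assigns to each of the $16b$ nodes of the block a list of $D$ indices of the child, in such a way that
\begin{equation}\label{eq:sample}
\begin{gathered}
\text{for every set $S$ of at most $2b'$ indices of the child,}\\
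\text{fewer than $b'$ lists have at least $D/2$ entries in $S$.}
\end{gathered}
\end{equation}
For each entry in the list of a node, draw an edge from the listed node to that node. Parallel edges are kept distinct. Doing this for all blocks and children gives the stated numbers of nodes and the stated bounds on fan-in and size.

To each of these edges $e$ attach a continuous nondecreasing function $\psi_e:[0,1]\to[0,1]$, extended by constants to $\R$. Let $u(e)$ be the tail of $e$, and let $\deg v$ be the number of edges entering $v$. Put
\[
h_v=\frac1{\deg v}\sum_{e\text{ enters }v}\psi_e(h_{u(e)}).
\]
All these values lie in $[0,1]$, and the nodes of a block depend only on the coordinates in that block. The tuples $(\psi_e)$ form a complete metric space $\Psi$ under the uniform distance. Each $h_v$ depends continuously on the tuple, in the uniform norm.

\emph{Step 2: address systems are dense.}
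Let $\Psi_\epsilon$ be the set of tuples for which layer $k$ is an $\epsilon$-address system. By the observation after \eqref{eq:margin}, this set is open. To show that it is dense, fix a tuple and $\rho>0$. Level by level, we replace each $\psi_e$ by a piecewise linear function within distance $\rho$, so that the nodes of every block form an $\epsilon$-address system of Lipschitz functions. At level $0$ this holds with $G_q=[0,1]$.

Let $B$ be a block of size $b$ whose children have been treated, and let $E$ be the set of edges entering its nodes. For $e\in E$, denote by $G_e$ the set in Definition \ref{def:address} belonging to the index from which $e$ was drawn. We regard $h_{u(e)}$ and $G_e$ as a function on, and a subset of, $[0,1]^B$. Choose $\lambda>0$ smaller than the margins of all the children and such that $\omega_{\psi_e}(\lambda)<\rho/2$ for all $e\in E$.

We first place the walls. For distinct edges $e_0,\dots,e_b\in E$, the set
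\[
Z=\big\{(h_{u(e_0)}(x),\dots,h_{u(e_b)}(x)):x\in[0,1]^B\big\}\subset\R^{b+1}
\]
is a Lipschitz image of a $b$-dimensional cube. It is therefore compact and has Lebesgue measure zero. So $Z+\lambda\Z^{b+1}$ also has measure zero, and almost every translate of $\lambda\Z^{b+1}$ misses $Z$. Such a translate has positive distance from $Z$. There are only finitely many choices of $e_0,\dots,e_b$. Hence there are offsets $\theta_e$, $e\in E$, and $0<\delta<\lambda/2$ such that
\begin{equation}\label{eq:hits}
\#\big\{e\in E:\operatorname{dist}(h_{u(e)}(x),\theta_e+\lambda\Z)<\delta\big\}\le b
\qquad\text{for every }x\in[0,1]^B.
\end{equation}

Define the \emph{steps} of the edge $e$ by
\[
I_{e,j}=[\theta_e+j\lambda+\delta,\ \theta_e+(j+1)\lambda-\delta],
\]
keeping only the finitely many that lie within distance $\lambda$ of $[0,1]$. Choose $c_{e,j}\in(0,1)$, strictly increasing in $j$, that differ by less than $\rho/2$ from the value of $\psi_e$ at the midpoint of $I_{e,j}$. These conditions define a nonempty open set, so we may also require the whole family $(c_{e,j})$ to be linearly independent over $\mathbb Q$.

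Replace $\psi_e$ on $[0,1]$ by the function that equals $c_{e,j}$ on $I_{e,j}$ and is linear between consecutive steps. Its value at $z$ is a convex combination of numbers $c_{e,j}$ whose midpoints lie within $\lambda$ of $z$. The change in $\psi_e$ is therefore less than $\rho$. The nodes of $B$ are now Lipschitz functions.

For a node $v$ of $B$, let $G_v$ be the set of $x\in[0,1]^B$ such that
\begin{enumerate}
\item[(a)] for every edge $e$ entering $v$, the value $h_{u(e)}(x)$ lies in a step of $e$;
\item[(b)] for every child, $x\in G_e$ for more than half of the $D$ edges $e$ from that child to $v$.
\end{enumerate}
This set is a finite union of intersections of compact sets, so it is compact.

To check (A1), fix $x$. By \eqref{eq:hits}, condition (a) fails for at most $b$ nodes. By (A1) for a child of size $b'$ and by \eqref{eq:sample}, that child violates (b) for fewer than $b'$ nodes. The sizes of the children add up to $b$. Thus $x$ lies outside at most $2b$ of the sets $G_v$.

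To check (A2), let $x,x'\in G_v$ with $h_v(x)=h_v(x')$. By (a), each of these two values is an average of numbers $c_{e,j}$, one for each edge entering $v$. By linear independence over $\mathbb Q$, the points $x$ and $x'$ select the same step on each edge. Hence
\[
|h_{u(e)}(x)-h_{u(e)}(x')|\le\lambda\qquad\text{for every $e$ entering $v$}.
\]
For each child, the two majorities given by (b) for $x$ and $x'$ have a common edge $e$. Then $x,x'\in G_e$, and \eqref{eq:margin} shows that $|x_i-x_i'|<\epsilon$ for all coordinates $i$ of that child. The children cover $B$, so $\|x-x'\|<\epsilon$. This completes the induction.

\emph{Step 3: the outer functions.}
By Baire's theorem there is a tuple in $\bigcap_{n\ge1}\Psi_{1/n}$. We fix it, independently of $f$. For $f\ne0$, choose $n$ with $\omega_f(1/n)\le\|f\|/4$. Let $G_q$ and $\eta$ be the sets and the margin of layer $k$ as a $(1/n)$-address system.

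Let $(\chi_j)_{j\in\Z}$ be a partition of unity on $\R$ by hat functions with supports of length $\eta$. If some $x_{q,j}\in G_q$ has $h_q(x_{q,j})\in\operatorname{supp}\chi_j$, choose one and put $a_{q,j}=f(x_{q,j})$. Otherwise put $a_{q,j}=0$. The continuous functions $\gamma_q=\sum_ja_{q,j}\chi_j$ satisfy $\|\gamma_q\|\le\|f\|$, and \eqref{eq:margin} gives
\[
|\gamma_q(h_q(x))-f(x)|\le\|f\|/4,\qquad x\in G_q.
\]
Together with (A1), this yields
\[
\Big\|f-\frac1{16d}\sum_{q=1}^{16d}\gamma_q\circ h_q\Big\|
\le\frac{\|f\|}4+\frac{2d}{16d}\cdot2\|f\|=\frac{\|f\|}2.
\]
Apply the same argument to the remainder and repeat, taking $\gamma_q=0$ if a remainder vanishes. Round $r=0,1,\dots$ produces functions $\gamma_q^{(r)}$ of norm at most $2^{-r}\|f\|$. The series $g_q=\frac1{16d}\sum_r\gamma_q^{(r)}$ converge uniformly, and $f=\sum_qg_q\circ h_q$.
\end{proof}

It remains to supply the wiring used in Step 1. The proof is the usual random construction of expanding graphs \cite{Pin}.

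\begin{Lemma}\label{lem:graph}
Let $1\le b'\le b\le2tb'$ and $D=32+2\lceil\log_2t\rceil$. There are $16b$ lists, each with $D$ entries from $\{1,\dots,16b'\}$ and with repetitions allowed, that satisfy \eqref{eq:sample}.
\end{Lemma}
\begin{proof}
Choose all entries independently and uniformly. It suffices to consider sets $S$ of size $2b'$. A given list has at least $D/2$ entries in $S$ with probability at most $2^D8^{-D/2}=2^{-D/2}$. The probability that this happens for some $S$ and some $b'$ lists is at most
\[
\binom{16b'}{2b'}\binom{16b}{b'}2^{-Db'/2}
\le\big[(8\mathrm e)^2\,(32\mathrm e\,t)\,2^{-D/2}\big]^{b'}.
\]
This is less than $1$, since $2048\,\mathrm e^3<2^{16}$ and $2^{D/2}\ge2^{16}t$.
\end{proof}

\begin{Corollary}\label{cor:size}
For $1\le k\le\lceil\log_2d\rceil$, every $f\in C([0,1]^d)$ is a layered superposition with $k$ inner layers and size $\cO(d^{1+1/k}\log d)$. The constant is absolute, and the graph and the inner functions do not depend on $f$. For $k=\lceil\log_2d\rceil$, the fan-in is at most $68$ and the size is at most $16d(68\lceil\log_2d\rceil+1)$.
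\end{Corollary}
\begin{proof}
Take $t=\lceil d^{1/k}\rceil\le2d^{1/k}$ in Theorem \ref{thm:exact}. Then $kD\le36k+2\log_2d=\cO(\log d)$. For $k=\lceil\log_2d\rceil$ we have $t=2$ and $D=34$.
\end{proof}

\begin{Remark}
In the terms of Hilbert's problem, every continuous function on $[0,1]^d$ is computed by a circuit of depth $\cO(\log d)$ with $\cO(d\log d)$ gates, each a continuous function of at most two variables. The difficulty lies entirely in continuity. Without it, interleaving the digits of the coordinates gives a superposition of size $d+1$.
\end{Remark}

We now replace each univariate function by a small network, following the pattern of \cite{JLL}: cell index, exponential, sine. The cell index is computed from a triangular wave, as in \cite{Ya,SYZ22,LSYZ}, and the walls are removed by a median of three shifts, as in \cite{LSYZ21}. The arcsine is extended continuously by constants outside $[-1,1]$.

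\begin{Proposition}\label{prop:uni}
One architecture with $21$ hidden neurons, skip connections, and activations ReLU, sine, arcsine and $2^x$ approximates every continuous function on a compact interval uniformly to any accuracy.
\end{Proposition}
\begin{proof}
After affine changes of variables, the target is $g:[0,1]\to[-1,1]$. Define
\[
\tau(z)=\operatorname{dist}(z,2\Z)=\frac12-\frac1\pi\arcsin\sin\Big(\pi z+\frac\pi2\Big),
\]
\[
s(z)=\frac{z-\tau(z)}2,\qquad J(z)=s\Big(2s(z)+\frac12\Big).
\]
The function $s$ is $1$-Lipschitz and equals $j$ on $[2j,2j+1]$. If $z\in[2j-\frac14,2j+\frac54]$, then $|s(z)-j|\le\frac14$, and so $J(z)=j$. The complement of these intervals is $(\frac54,\frac74)+2\Z$.

Apply Lemma \ref{lem:table} with $a_j=g(j/N)$, and put
\[
z_i=2Nx+\frac{2i}3,\qquad y_i=\sin\big(2\pi\beta\,2^{MJ(z_i)}\big),\qquad i=0,1,2.
\]
For each $x\in[0,1]$, at most one $z_i$ lies in $(\frac54,\frac74)+2\Z$. For each other $i$, the integer $j=J(z_i)$ satisfies $0\le j\le N$ and $|x-j/N|<1/N$. Thus at least two of the $y_i$, and hence their median, lie within $\omega_g(1/N)+2\pi2^{-M}$ of $g(x)$. This error tends to zero as $M,N\to\infty$.

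Each $y_i$ uses six neurons. With $r=\relu(y_0-y_1)$, the median equals
\[
y_0-r+\relu(y_2-y_0+r)-\relu(y_2-y_1-r),
\]
which uses three more.
\end{proof}

\begin{Theorem}\label{thm:net}
For $1\le k\le\lceil\log_2d\rceil$, there is a layered superexpressive architecture on $[0,1]^d$ with activations ReLU, sine, arcsine and $2^x$, depth $\cO(k)$, and $\cO(d^{1+1/k}\log d)$ neurons and weights. For $k=\lceil\log_2d\rceil$, it has width $\cO(d)$, fan-in $\cO(1)$, and $\cO(d\log d)$ neurons and weights.
\end{Theorem}
\begin{proof}
Take the superposition of Corollary \ref{cor:size} for the target $f$. Its inputs and inner nodes have values in $[0,1]$. Replace each edge function by a network from Proposition \ref{prop:uni} with error at most $\rho$ on $[-1,2]$. The edge functions are uniformly continuous on that interval. By induction over the layers, the new inner values stay in $[-1,2]$ for small $\rho$ and converge uniformly to the old ones as $\rho\to0$. Hence the output converges uniformly to $f$.

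The architecture depends on neither $f$ nor $\rho$. The sums at the nodes are absorbed into the affine maps that follow them. Skip connections inside the small networks are removed by passing bounded values through neurons $\relu(z+C)-C=z$, with $C$ large. Each edge of the superposition then costs $\cO(1)$ neurons and weights, and each layer becomes $\cO(1)$ layers. The fan-in grows by at most a constant factor.
\end{proof}

\begin{Remark}
Any fixed architecture that is dense in $C([0,1])$ can take the place of Proposition \ref{prop:uni}. The same bounds on depth and on the number of weights therefore hold, with skip connections allowed, for the activations of \cite{MP}, \cite{Ya} and \cite{SYZ22}.
\end{Remark}

For the lower bounds we use the polynomial
\[
P(x)=\sum_{i\ne j}x_i\,x_j^{\,i+1}.
\]
Here all edge functions may depend on the target.

\begin{Theorem}\label{thm:lower}
There is $\epsilon_d>0$ such that every superposition $F$ with $\|F-P\|\le\epsilon_d$ on $[0,1]^d$ has the following properties.
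\begin{enumerate}
\item[(1)] It has at least $d-1$ inner nodes.
\item[(2)] If it is layered with one inner layer, it has at least $d(d-1)$ inner functions.
\item[(3)] If $d\ge4$ and it is layered with fan-in at most $\Delta$, where $\Delta\ge2$, it has at least $\frac18d\log_\Delta d$ inner nodes.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $3\epsilon_d$ be the infimum of the norm in $C([0,1])$ over polynomials of degree at most $d+1$ that have a coefficient of modulus at least $1$. It is positive by equivalence of norms.

Fix $j$, write $z=x_j$, and let $y\in[0,1]^{d-1}$ collect the other coordinates. Call a continuous map $T:[0,1]^{d-1}\to\R^r$ a \emph{summary} if $T(y)=T(y')$ implies that $F(z,y)-F(z,y')$ is constant in $z$.

We claim that every summary has $r\ge d-1$. Otherwise the Borsuk--Ulam theorem, applied to the boundary of $[0,1]^{d-1}$, gives boundary points $y$ and $y'=(1,\dots,1)-y$ with $T(y)=T(y')$. Some index $i\ne j$ satisfies $|y_i-y_i'|=1$. The coefficient of $z^{i+1}$ in $P(z,y)$ is $y_i$. Let $c$ be the constant value of $F(\cdot,y)-F(\cdot,y')$. Then the polynomial $P(\cdot,y)-P(\cdot,y')-c$ has a coefficient of modulus $1$ and norm at most $2\epsilon_d$. This contradiction proves the claim.

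Let $U_j$ be the set of inner nodes reachable from $x_j$. For $v\in U_j$, let $T_v(y)$ be the sum of those terms of $h_v$ whose edges start outside $U_j\cup\{x_j\}$. By induction along the graph, the numbers $T_v(y)$ determine the functions $h_v(\cdot,y)$ for all $v\in U_j$. Nodes outside $U_j\cup\{x_j\}$ do not depend on $z$. So $(T_v)_{v\in U_j}$ is a summary, and
\begin{equation}\label{eq:reach}
|U_j|\ge d-1.
\end{equation}
This proves (1). With one inner layer, each node of $U_j$ receives an edge from $x_j$, and summing over $j$ proves (2).

For (3), let there be $k$ inner layers, with $n_\ell$ nodes in layer $\ell$ and $n$ inner nodes in total. Let $U_j^{<\ell}$ be the part of $U_j$ in the layers before $\ell$. For $1\le\ell\le k$, collect the numbers $T_v(y)$ for the nodes of $U_j$ in layers $1,\dots,\ell$, and the values of the nodes of layer $\ell$ outside $U_j$. These determine all of layer $\ell$ as a function of $z$, so they form a summary. Hence
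\begin{equation}\label{eq:layer}
n_\ell+|U_j^{<\ell}|\ge d-1.
\end{equation}
A node of layer $\ell$ is reachable from at most $\Delta^\ell$ inputs. Summing \eqref{eq:reach} and \eqref{eq:layer} over $j$ therefore gives
\[
n\Delta^k\ge d(d-1),\qquad n_\ell\ge d-1-\frac{n\Delta^\ell}d.
\]

If $n\ge d^{3/2}/4$, then (3) holds because $2\sqrt d\ge\log_2d$. Otherwise put $L=\lfloor\frac12\log_\Delta d\rfloor$. The first inequality gives $\Delta^k\ge\sqrt d$, so $k\ge L$. The second gives $n_\ell\ge d-1-d/4\ge d/2$ for $1\le\ell\le L$. Together with (1), this shows
\[
n\ge\frac d2\max(1,L)\ge\frac18d\log_\Delta d.\qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:sharp}
Let $68\le\Delta\le d$. Among layered graphs of fan-in at most $\Delta$ on which every $f\in C([0,1]^d)$ can be represented, the least number of inner nodes lies between
\[
\tfrac18\,d\log_\Delta d\qquad\text{and}\qquad128\,d\log_\Delta d.
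\]
Moreover, for any sufficiently large constant bound on the fan-in, the least number of neurons and the least number of weights of a layered superexpressive architecture with continuous activations are both $\Theta(d\log d)$.
\end{Corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}(3). For the first upper bound, let $t\ge2$ be the largest integer with $t(32+2\lceil\log_2t\rceil)\le\Delta$. Then $\Delta<(t+1)(32+2t)\le t^7$, so $k=\lceil\log_td\rceil\le8\log_\Delta d$. Theorem \ref{thm:exact} uses $16dk$ inner nodes. The upper bound for networks is Theorem \ref{thm:net}.
\end{proof}

Table \ref{tab} places these results beside the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Representation and uniform approximation on $[0,1]^d$ with continuous functions. The row for \cite{JLL} concerns a fixed H\"older class and accuracy $\epsilon$. The other rows concern all continuous targets.}\label{tab}
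\begin{tabular}{llll}
\toprule
Paper & Univariate functions & Accuracy & Size\\
\midrule
\cite{Ko} & arbitrary continuous & exact & $(d+1)(2d+1)$\\
\cite{MP} & one analytic sigmoid & arbitrary & $\cO(d^2)$ neurons\\
\cite{Ya} & sine, arcsine & arbitrary & $\cO(d^2)$ neurons\\
\cite{SYZ22} & triangular wave with softsign & arbitrary & $\cO(d^2)$ neurons\\
\cite{JLL} & ReLU, sine, $2^x$ & $\epsilon$ & width $\cO(3^dd\log(d/\epsilon))$\\
this paper & arbitrary continuous & exact & $\cO(d\log d)$\\
this paper & ReLU, sine, arcsine, $2^x$ & arbitrary & $\cO(d\log d)$ weights\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}
The constants have not been optimized. The bound in Corollary \ref{cor:size} falls below $(d+1)(2d+1)$ only when $d$ is several thousand. As in all superexpressive constructions, the weights in Theorem \ref{thm:net} are real numbers with no bound on their magnitude or precision.
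\end{Remark}

\section{Conclusion}
The quadratic size of Kolmogorov's representation is forced by its single inner layer. Two inner layers reduce it to $\cO(d^{3/2}\log d)$, and logarithmic depth reduces it to $\cO(d\log d)$. The least size of an exact superposition, and of a superexpressive network with continuous activations, is therefore $d^{1+o(1)}$. For layered graphs of bounded fan-in it has exactly the order $d\log d$.

Two finer questions are not settled here. When skip connections or unbounded fan-in are allowed, our bounds leave a factor of $\log d$ undetermined. For a fixed number $k\ge2$ of inner layers, we do not know whether the exponent $1+1/k$ is optimal.

\end{document}
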